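# The Exact Statistical–Computational Gap of Sparse Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse collaborative learning (SCL) fits one sparse predictor to each of two datasets and penalizes their disagreement. We determine how much an efficient algorithm can be guaranteed to gain from the second dataset. The covariates are Gaussian, and a continuous or binary response is driven by a separated leading sparse canonical variate. The global minimizer of SCL then has squared error $O_P(1/n)$, whereas the optimal error from the first dataset alone is $2s\log(p/s)/(n\mathcal I)$, with $\mathcal I$ the Fisher information. Assuming only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we prove that no efficient estimator improves on the latter in the worst case, even in the leading constant. The estimator may be dense and may know the joint covariance. Both datasets are asymptotically isotropic, and their sparsity levels are $s$ and at most $s^{1+\gamma}$, for any $\gamma>0$. For equal sparsity levels and perfect agreement, we obtain the lower bound $s^{1-\gamma}/n$ under the same assumption, and the sharp bound under the subset sum assumption.

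## 1 Introduction

When two kinds of measurements are taken on the same subjects, a signal visible in both should be easier to find than a signal visible in one. Given datasets $X\in\mathbb R^{n\times p_1}$, $Z\in\mathbb R^{n\times p_2}$ and a response $\mathbf y\in\mathbb R^n$, Sun, Kong and Zhou [1] express this idea by the SCL problem

$$
\begin{aligned}
\min_{\theta_1,\theta_2}\ & f(\theta_1,\theta_2):=\frac1n\Big[a\,\ell(\theta_1;X,\mathbf y)+b\,\ell(\theta_2;Z,\mathbf y)+\frac c2\|X\theta_1-Z\theta_2\|^2\Big]\\
\text{s.t. }\ &\|\theta_1\|_0\le s_1,\quad \|\theta_2\|_0\le s_2 .
\end{aligned}\tag{1.1}
$$

Up to an additive constant, their two losses have the form

$$\ell(\theta;X,\mathbf y)=\sum_{i=1}^n\big(\psi(\langle x_i,\theta\rangle)-y_i\langle x_i,\theta\rangle\big),$$

with $\psi(t)=t^2/2$ for linear regression and $\psi(t)=\log(1+e^t)$ for logistic regression. Every result below covers both.

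The gradient projection Newton algorithm (GPNA) of [1] converges rapidly to a local minimizer of (1.1), and in experiments it outperforms methods that ignore the link between the datasets. This raises two questions. How much accuracy does collaboration provide, and how much of it can an efficient algorithm collect?

Earlier evidence is mixed. Gross and Tibshirani [2] did not find collaborative regression well suited to prediction. Ding et al. [3] showed that a small agreement penalty lowers the error in a latent factor model. Without sparsity, agreement can be exploited efficiently through canonical correlation analysis (CCA) [4]. Sparse CCA has computational barriers when the sample is small [5, 6], but those results involve no response.

Lower bounds for supervised problems are mainly about one dataset. Under $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, Zhang, Wainwright and Jordan [7] proved a gap for sparse regression. Their result needs an ill-conditioned design and a sparse output, and it loses a small power of the sparsity. Buhai, Ding and Tiegel [8] allow dense outputs under an average-case assumption. Closest to our method are the PAC learning problems of [9, 10, 11], in which a little data determines the target but decoding it is hard. The first two use cryptographic assumptions. Blanc et al. [11] use worst-case assumptions, and they obtain polynomial sample gaps from exponential-time hardness. None of these results identifies the leading constant of the efficiently attainable error.

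Write $s=s_1$ and $p=p_1$. We study responses that depend on the leading sparse canonical variate, which is the situation that SCL is designed for. Our contributions are as follows.

**I)** Every global minimizer of (1.1), with a suitable $c$, has squared error $O_P(1/n)$ (Theorem 3.1). Collaboration thus removes the whole factor $s\log(p/s)$ from the optimal single-dataset error $\mathcal R=2s\log(p/s)/(n\mathcal I)$.

**II)** If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the best worst-case error of an efficient estimator is $(1+o(1))\mathcal R$ (Proposition 2.1 and Theorem 4.1). Discarding $Z$ is therefore asymptotically minimax among efficient procedures. On the hard instances, each dataset has a covariance with condition number $1+o(1)$, and the convergence theory of GPNA applies. The global minimizer selects all the relevant features, while efficient algorithms select a vanishing fraction of them (Corollary 4.1).

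**III)** The gap persists when $s_1=s_2$, both covariances equal the identity, and exactly one sparse pair agrees perfectly, up to scale. The efficient error is then at least $s^{1-\gamma}/n$ if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and it is $(1+o(1))\mathcal R$ under the subset sum assumption (Theorem 5.1).

These results are related to the finding of Oymak et al. [12] that combining convex penalties for several structures can be no better, in order, than using one of them. In our setting the same phenomenon holds for all efficient estimators, with the sharp constant.

Section 2 fixes the model and treats one dataset. Section 3 analyzes the global minimizers. Sections 4 and 5 prove the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$ and $\Sigma_s^p=\{\theta\in\mathbb R^p:\|\theta\|_0\le s\}$, and let $\Gamma(\theta)$ be the support of $\theta$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the $L^2$ norm of a random variable.

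Limits are taken as $s\to\infty$. We fix $\kappa>1$ and $\kappa'\ge6$ and assume

$$p_1=p=\lceil s^{\kappa}\rceil,\quad n=\lceil s^{\kappa'}\rceil,\quad p\le p_2\le 2p,\quad s_1=s\le s_2\le n^{1/4}.$$

Both $p\gg n$ and $p\ll n$ are allowed.

**Definition 2.1 (Model).** A model consists of a centered jointly Gaussian pair $(x,z)\in\mathbb R^p\times\mathbb R^{p_2}$ with $\operatorname{Cov}x=I$ and $\|\operatorname{Cov}z-I\|\le1/2$, and a vector $\theta^*\in\Sigma_s^p$ with $1/2\le\|\theta^*\|\le2$. Put $\mu=\langle x,\theta^*\rangle$. Given $(x,z)$, the response $y$ is $N(\mu,1)$ in the linear case and Bernoulli with mean $\psi'(\mu)$ in the logistic case. The data are $n$ independent copies of $(x,z,y)$.

In both cases $y$ has conditional mean $\psi'(\mu)$ and conditional variance $\psi''(\mu)$. Also $0<\psi''\le1$ and $|\psi'''|\le1$. For $g\sim N(0,1)$ define

$$\mathcal I(r)=\mathbb E\,\psi''(rg),\qquad \mathcal R=\frac{2s\log(p/s)}{n\,\mathcal I(\|\theta^*\|)} .$$

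The population disagreement is measured by

$$D(\theta_1,\theta_2)=\mathbb E\big(\langle x,\theta_1\rangle-\langle z,\theta_2\rangle\big)^2,\qquad d(\theta_1)=\min_{\theta_2\in\Sigma_{s_2}^{p_2}}\frac{D(\theta_1,\theta_2)}{\|\theta_1\|^2}.$$

Thus $1-d(\theta_1)$ is the largest squared correlation between $\langle x,\theta_1\rangle$ and a sparse combination of the second dataset.

**Definition 2.2 (Separation).** A model is *separated*, at level $d_0\in(0,n^{-2}]$, if $d(\theta^*)\le d_0$ and every unit vector $\theta_1\in\Sigma_s^p$ with $d(\theta_1)\le(1+n^{-1/5})d_0$ lies within distance $1/n$ of the line $\mathbb R\theta^*$.

In other words, $\theta^*$ is the leading sparse canonical direction up to a negligible error, and it leads by a margin.

**Definition 2.3 (Efficient estimator).** An efficient estimator is a sequence of randomized Boolean circuits of size polynomial in $s$. It reads $(X,Z,\mathbf y)$, truncated to polynomially many binary digits, and returns any vector $\hat\theta\in\mathbb Q^p$.

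In all our constructions, the covariance of $(x,z)$ is rational and has polynomial bit length. The lower bounds hold even when the estimator also receives this matrix.

We first record what one dataset provides. For the linear loss, the constant 2 is known [13, 14]. The sample splitting below is in the spirit of [15].

**Proposition 2.1.** *For every $\varepsilon>0$ there is an efficient estimator that ignores $Z$ and satisfies $\|\hat\theta-\theta^*\|^2\le(1+\varepsilon)\mathcal R$ with probability tending to one, uniformly over all models.*

*Proof.* Fix a pilot vector $\bar\theta$ with $\|\bar\theta\|\le3$, and set

$$r_i=y_i-\psi'(\langle x_i,\bar\theta\rangle),\qquad \varsigma^2=\frac1n\sum_i r_i^2,\qquad w=\frac1n\sum_i r_ix_i+\mathcal I(\|\bar\theta\|)\bar\theta .$$

Gaussian integration by parts gives $\mathbb Ew=h:=\mathcal I(\|\theta^*\|)\theta^*$. Moreover,

$$0\le\mathbb Er_i^2-\mathcal I(\|\theta^*\|)\le\|\bar\theta-\theta^*\|^2 .$$

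The component of $x_i$ orthogonal to $\theta^*$ and $\bar\theta$ is independent of $r_i$. In the remaining at most two directions, $w$ has variance $O(1/n)$. Hence we may write

$$w=h+\varsigma n^{-1/2}(g+e),\qquad g\sim N(0,I_p),\quad \|e\|=O_P(1).$$

Let $L=\log(p/s)$ and $T=(1+\varepsilon')\sqrt{2L}$ with $\varepsilon'>0$ fixed. Obtain $\hat h$ by hard thresholding $w$ at $\varsigma n^{-1/2}T$. We measure errors in units of $\varsigma n^{-1/2}$.

On $\Gamma(\theta^*)$, coordinate $i$ has error at most $T+|g_i+e_i|$. Off the support, if $g_i^2\le2L$ and $|g_i+e_i|>T$, then $|e_i|\ge\varepsilon'|g_i|$. The squared error off the support is therefore at most

$$2\sum_i g_i^2\mathbf 1\{g_i^2>2L\}+C_{\varepsilon'}\|e\|^2=O_P(s\sqrt L).$$

Together these bounds give $\|\hat h-h\|^2\le(1+o_P(1))\varsigma^2sT^2/n$.

Splitting the support into retained and discarded coordinates shows that

$$|\langle\hat h-h,h\rangle|\le O_P(\sqrt{s/n})+\|\hat h-h\|^2,$$

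so $\|\hat h\|-\|h\|=o_P(\sqrt{sL/n})$. The function $r\mathcal I(r)$ has derivative $\mathbb E[g_1^2\psi''(rg_1)]$, which is bounded away from zero on $[1/2,2]$. Choose $\hat r$ in this interval to minimize $|r\mathcal I(r)-\|\hat h\||$. Then $\hat r-\|\theta^*\|=o_P(\sqrt{sL/n})$, and $\hat\theta=\hat h/\mathcal I(\hat r)$ satisfies

$$\|\hat\theta-\theta^*\|^2\le(1+o_P(1))\frac{\varsigma^2sT^2}{n\,\mathcal I(\|\theta^*\|)^2}.$$

Apply this procedure with $\bar\theta=0$ to $\lceil n/\log n\rceil$ observations, which yields a consistent pilot. Apply it again to the other observations, where now $\varsigma^2=\mathcal I(\|\theta^*\|)+o_P(1)$. A small $\varepsilon'$ gives the claim. Polynomially many digits suffice in every step. ∎

Lemma 4.1 and (4.2) below show that $\mathcal R$ cannot be improved from $(X,\mathbf y)$ alone.

## 3 Accuracy of Global Minimizers

We now show that (1.1) makes full use of separation.

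**Theorem 3.1.** *Fix $a,b>0$, take any sequence of separated models, and set $c=n^{-1/2}/d_0$. With probability tending to one, (1.1) has a global minimizer, and every global minimizer satisfies $\operatorname{dist}(\hat\theta_1,\mathbb R\theta^*)\le3/n$. Uniformly over these minimizers,*

$$\|\hat\theta_1-\theta^*\|^2+\mathbb E_{x,z}\big(\langle z,\hat\theta_2\rangle-\mu\big)^2=O_P(1/n).$$

*Proof.* *Uniform estimates.* For a linear form $h$ in $(x,z)$, let $h_i$ be its value at observation $i$. Put

$$\|h\|_n^2=\frac1n\sum_i h_i^2,\qquad L_n(h)=\frac1n\sum_i\big(\psi(h_i)-y_ih_i\big).$$

Consider the spaces spanned by $\mu$, by $s$ coordinates of $x$, and by $s_2$ coordinates of $z$. Each has dimension at most $3n^{1/4}$, and there are $\exp(O(n^{1/4}\log n))$ of them. Evaluating an orthonormal basis of one space on the sample gives a standard Gaussian matrix. Given the covariates, the variables $y_i-\psi'(\mu_i)$ are independent, centered and 1-sub-Gaussian.

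Take $\rho=Cn^{-3/8}\sqrt{\log n}$ with $C$ large. Gaussian singular value and norm bounds [16], the sub-Gaussian tail bound and a union bound show the following. With probability tending to one, $\max_i|\mu_i|\le4\sqrt{\log n}$, and every $h$ in any of these spaces satisfies

$$\big|\|h\|_n^2-\|h\|^2\big|\le\rho\|h\|^2,\qquad \max_i|h_i|\le\rho\sqrt n\,\|h\|,\qquad \Big|\frac1n\sum_i(y_i-\psi'(\mu_i))h_i\Big|\le\rho\|h\|. \tag{3.1}$$

We work on this event. Define $F(h)=L_n(\mu+h)-L_n(\mu)$ and

$$r_0=\frac1{\rho\sqrt n}=n^{-1/8+o(1)},\qquad \chi=\frac14\min_{|t|\le4\sqrt{\log n}+1}\psi''(t)=n^{-o(1)}.$$

Taylor's formula and (3.1) give $F(h)\ge\chi\|h\|^2-\rho\|h\|$ when $\|h\|\le r_0$. Since $\rho\le\chi r_0/2$, convexity gives $F(h)\ge\chi r_0\|h\|/2$ when $\|h\|>r_0$. Hence, for all $h$ in our spaces,

$$\frac\chi2\|h\|\min\{\|h\|,r_0\}-\frac{\rho^2}{2\chi}\le F(h)\le\|h\|^2+\rho\|h\|. \tag{3.2}$$

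*The direction.* Let $h^{(1)}=\langle x,\theta_1\rangle-\mu$ and $h^{(2)}=\langle z,\theta_2\rangle-\mu$. Up to a constant, $f$ equals

$$aF(h^{(1)})+bF(h^{(2)})+\frac c2\|h^{(1)}-h^{(2)}\|_n^2 .$$

By (3.2), it is coercive on each pair of supports, so a global minimizer exists. Compare a minimizer with a feasible pair $(\theta^*,\theta_2^*)$ for which $D(\theta^*,\theta_2^*)\le d_0\|\theta^*\|^2$. Since $\rho^2/\chi=n^{-3/4+o(1)}$, the minimizer satisfies

$$\frac{a\chi}2\|h^{(1)}\|\min\{\|h^{(1)}\|,r_0\}+(1-\rho)\frac c2D(\hat\theta_1,\hat\theta_2)\le\big(1+n^{-1/4+o(1)}\big)\frac{\|\theta^*\|^2}{2\sqrt n}.$$

The first term gives $\|\hat\theta_1-\theta^*\|=\|h^{(1)}\|\le n^{-1/4+o(1)}$. The second then gives

$$d(\hat\theta_1)\le \frac{D(\hat\theta_1,\hat\theta_2)}{\|\hat\theta_1\|^2}\le\big(1+n^{-1/4+o(1)}\big)d_0\le(1+n^{-1/5})d_0 .$$

By separation, $\|\hat\theta_1-t\theta^*\|\le3/n$ for some $t=1+o(1)$. Since $d_0\le n^{-2}$, both fitted forms are within $O(1/n)$ of $t\mu$, in $\|\cdot\|$ and in $\|\cdot\|_n$.

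*The scale.* The feasible set is a cone, so $r\mapsto f(r\hat\theta_1,r\hat\theta_2)$ has derivative zero at $r=1$. With $\Phi(h)=n^{-1}\sum_i(\psi'(h_i)-y_i)h_i$, this reads

$$a\Phi(\mu+h^{(1)})+b\Phi(\mu+h^{(2)})=-c\|h^{(1)}-h^{(2)}\|_n^2=O(n^{-1/2}).$$

As $\psi'$ is 1-Lipschitz, replacing either argument of $\Phi$ by $t\mu$ costs $O_P(1/n)$. Therefore $\phi(r):=L_n(r\mu)$ satisfies $t\phi'(t)=\Phi(t\mu)=O_P(n^{-1/2})$.

The score $\phi'(1)$ is also $O_P(n^{-1/2})$. On $[0,2]$ we have $\phi''\ge n^{-1}\sum_i\mu_i^2\psi''(2\mu_i)$, which exceeds a positive constant with probability tending to one. Hence $t-1=O_P(n^{-1/2})$, and both error bounds follow. ∎

## 4 Limits of Efficient Algorithms

We construct a second dataset that acts as a commitment to the support of $\theta^*$. Its covariance determines the support, in a way that (1.1) decodes, and yet hides it from a given efficient estimator.

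### 4.1 Hiding the support

Let $q=2^l$ be the largest power of two not exceeding $p/(2s)$, and let $1\le m\le s-1$. Label $1+mq$ coordinates of $\mathbb R^p$ by $0$ and by the pairs $(j,\alpha)$ with $j\in[m]$ and $\alpha\in\{0,1\}^l$. The coordinates with a common $j$ form *block* $j$.

Fix $\beta\in(0,1)$, and choose a rational $\lambda>0$ with $O(\log s)$ bits such that $\lambda^2=(2\beta+o(1))\log q/(n\mathcal I(1))$. For $\sigma=(\sigma_1,\dots,\sigma_m)\in(\{0,1\}^l)^m$ set

$$\theta(\sigma)=e_0+\lambda\sum_{j=1}^m e_{(j,\sigma_j)} .$$

Then $\|\theta(\sigma)\|\to1$ and

$$m\lambda^2=(\beta+o(1))\,\frac ms\,\mathcal R. \tag{4.1}$$

For $v\in\mathbb R^p$, list the $l$ positions of largest magnitude in each block, breaking ties by index. Let $\operatorname{hit}(v,\sigma)$ count the blocks whose list contains $\sigma_j$. Any other block contributes at least $\min_t\{(\lambda-t)^2+lt^2\}$ to the squared error. Consequently,

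$$\|v-\theta(\sigma)\|^2\ge\big(m-\operatorname{hit}(v,\sigma)\big)\frac{l\,\lambda^2}{l+1}. \tag{4.2}$$

**Lemma 4.1.** *Let $\sigma$ be uniform and $\theta^*=\theta(\sigma)$. Uniformly over all randomized estimators $\hat\theta$ based on $(X,\mathbf y)$, we have $\mathbb E\operatorname{hit}(\hat\theta,\sigma)=o(m)$.*

*Proof.* Fix $j$ and condition on all $\sigma_{j'}$ with $j'\ne j$. Let $\mathbb P_\alpha$ be the law of the data when $\sigma_j=\alpha$. Let $\mathbb P_\circ$ be the law when block $j$ is set to zero, and let $\mu_\circ$ be the corresponding linear predictor.

With $\mu=\mu_\circ+\lambda x_{(j,\alpha)}$, one observation contributes

$$\lambda x_{(j,\alpha)}\big(y-\psi'(\mu)\big)+\big[\psi(\mu_\circ)-\psi(\mu)-\psi'(\mu)(\mu_\circ-\mu)\big]$$

to $\log(d\mathbb P_\alpha/d\mathbb P_\circ)$. Under $\mathbb P_\alpha$, the first term is centered. The second equals $\frac12\lambda^2x_{(j,\alpha)}^2\psi''(\mu_\circ)+O(|\lambda x_{(j,\alpha)}|^3)$, and $x_{(j,\alpha)}$ is independent of $\mu_\circ$. The full log-likelihood ratio therefore has mean $(\beta+o(1))\log q$ and variance $O(\log q)$.

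Let $\mathcal L$ be the list of $\hat\theta$ in block $j$. Chebyshev's inequality gives

$$\mathbb P_\alpha(\alpha\in\mathcal L)\le O(1/\log q)+q^{(1+\beta)/2}\,\mathbb P_\circ(\alpha\in\mathcal L).$$

The average over $\alpha$ is at most $O(1/\log q)+lq^{(\beta-1)/2}=o(1)$. ∎

A *scheme* is a polynomial-size circuit that maps a description $\pi$ to rational matrices $W,W'$. These define

$$z=Wx+W'\xi,$$

where $\xi$ is standard Gaussian and independent of $(x,y)$. We require $\|\operatorname{Cov}z-I\|\le1/2$ for every description. The *advantage* of a circuit on two distributions is the absolute difference of its acceptance probabilities.

**Lemma 4.2.** *For every scheme and every efficient estimator there is a constant $C$ with the following property. Suppose that, along a sequence of values of $s$, there are distributions $\Pi_\sigma$ and $\Pi_\circ$ on descriptions such that circuits of size $s^C$ have advantage $o(1)$ on $(\Pi_\sigma,\Pi_\circ)$, uniformly in $\sigma$. If $\sigma$ is uniform, $\pi\sim\Pi_\sigma$ and $\theta^*=\theta(\sigma)$, then $\mathbb E\operatorname{hit}(\hat\theta,\sigma)=o(m)$ along this sequence.*

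*Proof.* Fix $\sigma$ and consider the following test of $\pi$. It computes the covariance, simulates data with parameter $\theta(\sigma)$, runs the estimator, and accepts with probability $\operatorname{hit}(\hat\theta,\sigma)/m$.

Each continuous data entry is Gaussian with variance at least $1/2$. So polynomially many extra digits suffice to sample the truncated data within total variation $o(1)$. The test has size at most $s^C$, where $C$ depends only on the scheme and the estimator. Its coins can be fixed without lowering its advantage.

Replacing $\Pi_\sigma$ by $\Pi_\circ$ therefore changes $\mathbb E\operatorname{hit}/m$ by $o(1)$. Under $\Pi_\circ$, both $Z$ and the covariance are generated from $X$ and from randomness independent of $(\sigma,X,\mathbf y)$. Lemma 4.1 now applies. ∎

The distributions in Lemma 4.2 need not be efficiently samplable, and they may depend on the estimator. This is why worst-case hardness suffices. The next lemma is the standard minimax argument of [17, 18]. A related argument appears in [7].

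**Lemma 4.3.** *Let $\mathcal Y_k,\mathcal N_k$ be disjoint nonempty sets of strings of a common length polynomial in $k$. Suppose that no polynomial-size circuit family separates them. For every $C$ and infinitely many $k$, there are distributions on $\mathcal Y_k$ and on $\mathcal N_k$ on which all circuits of size $k^C$ have advantage at most $k^{-C}$.*

*Proof.* Suppose the conclusion fails for all large $k$. Consider the finite game in which one player picks $(\varphi,\varphi')\in\mathcal Y_k\times\mathcal N_k$, and the other picks a circuit $\mathcal C$ of size $k^C+1$ and receives $\mathcal C(\varphi)-\mathcal C(\varphi')$. Its value exceeds $k^{-C}$.

By the minimax theorem, some random circuit has a gap of $k^{-C}$ between its smallest acceptance probability on $\mathcal Y_k$ and its largest on $\mathcal N_k$. By Hoeffding's inequality and a union bound, polynomially many draws estimate all these probabilities within $k^{-C}/3$. A threshold of the drawn circuits separates the two sets, a contradiction. ∎

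### 4.2 A well-conditioned second dataset

Fix $0<\gamma<\min\{1/10,\kappa-1\}$, and set

$$m=s-1,\quad N=ml,\quad k=\lfloor s^{\gamma/2}\rfloor,\quad \delta=k^{-2},\quad s_2=s+kN,\quad p_2=p+6kN .$$

For large $s$ we have $s_2\le s^{1+\gamma}\le n^{1/4}$ and $p_2\le2p$.

A description $\pi$ consists of $2N$ formulas $\varphi_{j,i,e}$, indexed by $j\in[m]$, $i\in[l]$ and $e\in\{0,1\}$. Each is a 3-CNF with $k$ clauses. We say that $\pi$ *encodes* $\sigma$ if $\varphi_{j,i,e}$ is satisfiable exactly when $e$ is the $i$th bit $\sigma_{j,i}$ of $\sigma_j$.

Associate with each formula its usual graph [19]. The vertices are the $3k$ literal occurrences, and two are adjacent if they share a clause or are complementary. The independence number is at most $k$, with equality exactly for satisfiable formulas. We use the disjoint union of these $2N$ graphs.

For $w\in\mathbb R^p$, put $w'=w-w_0e_0$ and $S_j(w)=\lambda^{-1}\sum_\alpha w_{(j,\alpha)}$. Let $v(w)\in\mathbb R^{6kN}$ take the value

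$$\lambda^{-1}\sum_{\alpha:\,\alpha_i=e}w_{(j,\alpha)}$$

at every vertex of the graph of $\varphi_{j,i,e}$. With $\Lambda=\lfloor n^{1/4}\rfloor^2$, define

$$
\begin{aligned}
B(v,u)&=\|v-u\|^2+\delta\sum_{r\sim r'}(u_r+u_{r'})^2+\delta\sum_{r\not\sim r'}(u_r^2+u_{r'}^2),\\
Q(w,u)&=n^4\sum_{j=1}^m\big(S_j(w)-w_0\big)^2+\Lambda\|w'\|^2+B(v(w),u).
\end{aligned}
$$

The sums in $B$ run over unordered pairs of distinct vertices of the same formula, and $\sim$ denotes adjacency. The first two terms of $Q$ will force one nonzero entry in each block. The last term will test the positions of these entries.

Put $\Delta=1+(3k-1)\delta$ and $P=3kN-kN/\Delta\in[2kN,3kN]$. Since $n\ge s^6$,

$$P/\delta=O(s^{1+3\gamma/2}\log s)=o(n^{1/5}),\qquad P^2/\Lambda=o(\delta),\qquad \Lambda m\lambda^2=o(\delta). \tag{4.3}$$

**Lemma 4.4.** *Let $\pi$ encode $\sigma$, and let $k\ge12$. The minimum of $B(v(\theta(\tilde\sigma)),u)$ over $\|u\|_0\le kN$ equals $P$ if $\tilde\sigma=\sigma$, and is at least $P+\delta/2$ otherwise.*

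*Proof.* The vector $v=v(\theta(\tilde\sigma))$ is the indicator of the $3kN$ vertices of the formulas $\varphi_{j,i,\tilde\sigma_{j,i}}$. Call these vertices active. If $M$ is the adjacency matrix, then

$$B(v,u)=3kN-2\langle v,u\rangle+u^\top(\Delta I+\delta M)u .$$

No edge joins an active vertex to an inactive one. We may thus suppose that $u$ is supported on a set $T$ of at most $kN$ active vertices. With $\zeta=\delta/\Delta$, the minimum over this support is

$$3kN-\Delta^{-1}\mathbf 1^\top(I+\zeta M_{TT})^{-1}\mathbf 1 .$$

Let $T$ span $E$ edges. We have $\|\zeta M_{TT}\|\le3/k\le1/4$ and $\|M_{TT}\mathbf 1\|^2\le6kE$. The inequality $(1+t)^{-1}\le1-t+\frac43t^2$, valid for $t\ge-1/4$, gives

$$\mathbf 1^\top(I+\zeta M_{TT})^{-1}\mathbf 1\le|T|-2\zeta E+8k\zeta^2E\le|T|-\zeta E,$$

with equality throughout if $E=0$.

If $\tilde\sigma=\sigma$, there is an independent active set of size $kN$, and the minimum is $P$. Otherwise some active formula is unsatisfiable, so $|T|\le kN-1$ or $E\ge1$. The minimum is then at least $P+\delta/\Delta^2$, and $\Delta\le5/4$. ∎

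The form $Q$ is an explicit sum of squares of rational linear forms, say $Q(w,u)=\|A_1w-A_2u\|^2$. Our scheme is

$$z=\big(x+\eta A_1^\top\xi\ ;\ A_2^\top\xi\big),\qquad \eta=\frac1{pn^4}.$$

Writing $\theta_2=(w;-\eta u)$, we obtain

$$D(\theta_1,\theta_2)=\|\theta_1-w\|^2+\eta^2Q(w,u). \tag{4.4}$$

**Lemma 4.5.** *The following hold for all large $s$.*

1) *For every $\pi$, the covariance of $(x,z)$ is nonsingular and $\|\operatorname{Cov}z-I\|\le7/k$.*

2) *If $\pi$ encodes $\sigma$, then the model with $\theta^*=\theta(\sigma)$ is separated at level $d_0=\eta^2(P+\delta/8)$.*

*Proof.* 1) If $Q(w,u)=0$, then $w'=0$, hence $w_0=0$, and hence $u=0$. So (4.4) is positive definite.

The Cauchy–Schwarz inequality and $\lambda^{-2}\le n$ give

$$\|A_1\|^2\le n^4(2q\lambda^{-2}+2m)+\Lambda+3klq\lambda^{-2}\le5pn^5,$$

so $\eta\|A_1\|\le n^{-3/2}$. Also $A_2^\top A_2=\Delta I+\delta M$ is within $6/k$ of $I$. These two facts give the covariance bound.

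2) Take $w=\theta^*$ in (4.4), with the optimal $u$ of Lemma 4.4. Since $\|\theta^*\|\ge1$, (4.3) gives

$$d(\theta^*)\le\eta^2(P+\Lambda m\lambda^2)\le d_0\le n^{-2}.$$

Now let $\theta_1\in\Sigma_s^p$ be a unit vector, and let $\theta_2=(w;-\eta u)\in\Sigma_{s_2}^{p_2}$ satisfy $D(\theta_1,\theta_2)\le(1+n^{-1/5})d_0$. By (4.3), this bound is at most $\eta^2(P+\delta/4)$. Hence $\|\theta_1-w\|\le\eta\sqrt{2P}$ and $Q(w,u)\le P+\delta/4$. Since $\sqrt Q$ is a norm and $\eta\|A_1\|\le n^{-3/2}$,

$$Q(\theta_1,u)\le P+\delta/4+o(\delta). \tag{4.5}$$

Both $\vartheta=\theta_1$ and $\vartheta=w$ therefore satisfy

$$\|\vartheta\|=1+o(1),\qquad \|\vartheta'\|^2\le\frac{2P}\Lambda,\qquad \sum_j\big(S_j(\vartheta)-\vartheta_0\big)^2\le\frac{2P}{n^4}.$$

It follows that $|\vartheta_0|\to1$ and that no $S_j(\vartheta)$ vanishes. So each of the two vectors is nonzero at coordinate $0$ and somewhere in each of the $s-1$ blocks.

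The two sparsity constraints now play different roles. The second gives $\|u\|_0\le s_2-s=kN$. The first gives $\Gamma(\theta_1)=\Gamma(\theta(\tilde\sigma))$ for some $\tilde\sigma$.

Write $\theta_1=t\theta(\tilde\sigma)+\bar e$ with $t=(\theta_1)_0$. The entries of $\bar e$ at the selected block positions are $\lambda(S_j(\theta_1)-t)$, and its other entries vanish. Thus

$$\|\bar e\|^2\le\frac{2P\lambda^2}{n^4},\qquad \|v(\bar e)\|^2=3kl\sum_j\big(S_j(\theta_1)-t\big)^2\le\frac{3P^2}{n^4}.$$

By (4.5) and the triangle inequality for $\sqrt B$,

$$B\big(t\,v(\theta(\tilde\sigma)),u\big)\le P+\delta/4+o(\delta).$$

If $\tilde\sigma\ne\sigma$, then Lemma 4.4 and homogeneity bound the left side from below by

$$t^2(P+\delta/2)\ge(1-2P/\Lambda)(P+\delta/2)=P+\delta/2-o(\delta).$$

This is impossible. So $\tilde\sigma=\sigma$, and $\operatorname{dist}(\theta_1,\mathbb R\theta^*)\le\|\bar e\|\le1/n$. ∎

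### 4.3 The sharp lower bound

**Theorem 4.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\gamma>0$. There is a choice of $s_2\le s^{1+\gamma}$ with the following property. For every efficient estimator and every $\varepsilon>0$, there are separated models, for infinitely many $s$, along which*

$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\ge(1-\varepsilon)\mathcal R\big)\to1 .$$

*These models have a nonsingular joint covariance and satisfy $\|\operatorname{Cov}z-I\|\to0$.*

*Proof.* Decrease $\gamma$ if necessary, fix $\beta\in(0,1)$ with $\beta>1-\varepsilon$, and use the scheme of Section 4.2. Let $C$ be the constant of Lemma 4.2. Choose $C'$ so that $k^{C'}\ge s^{C+2}$ for large $s$.

Apply Lemma 4.3, with exponent $C'$, to satisfiable and unsatisfiable 3-CNFs with $k$ clauses. Every large $k$ equals $\lfloor s^{\gamma/2}\rfloor$ for some $s$. We thus obtain a pair of distributions for infinitely many $s$.

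Under $\Pi_\sigma$, draw the $N$ formulas $\varphi_{j,i,\sigma_{j,i}}$ from the satisfiable distribution and the others from the unsatisfiable one, all independently. Under $\Pi_\circ$, draw all $2N$ formulas independently from the unsatisfiable distribution. Replacing one formula at a time, and hard-wiring the rest, shows that circuits of size $s^C$ have advantage at most $Nk^{-C'}=o(1)$.

Lemma 4.2 gives $\mathbb E\operatorname{hit}(\hat\theta,\sigma)=o(m)$. By averaging, this holds for some fixed $\sigma$ and some fixed $\pi$ that encodes it. The resulting model has the stated properties by Lemma 4.5. Markov's inequality, (4.1) and (4.2) give $\|\hat\theta-\theta^*\|^2\ge(\beta-o_P(1))\mathcal R$. ∎

The same models show how far efficient algorithms for (1.1) can be from its global minimizer in feature selection.

**Corollary 4.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and take an efficient estimator with $\|\hat\theta\|_0\le s$. On the models constructed for it in Theorem 4.1:*

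1) *any $s_1+s_2$ columns of $[X\ Z]$ are almost surely linearly independent;*

2) *with $c$ as in Theorem 3.1 and probability tending to one, every global minimizer has $\Gamma(\hat\theta_1)=\Gamma(\theta^*)$;*

3) *$|\Gamma(\hat\theta)\cap\Gamma(\theta^*)|=o_P(s)$.*

*Proof.* 1) The joint covariance is nonsingular and $n\ge s_1+s_2$.

2) By Theorem 3.1, the $s$-sparse vector $\hat\theta_1$ is within $3/n$ of $t\theta^*$, with $t\to1$ in probability. The vector $\theta^*$ has $s$ entries of size at least $\lambda\ge n^{-1/2}$.

3) If a true feature is selected but is not in the list of its block, then $\hat\theta$ has more than $l$ nonzero entries in that block. The intersection therefore has size at most $1+\operatorname{hit}(\hat\theta,\sigma)+s/l$. ∎

Part 1) is the regularity condition under which [1, Theorems 4.1 and 4.2] prove global and fast local convergence of GPNA. Part 3) applies to GPNA with any efficient initialization and tuning, provided that the numbers of iterations, restarts and digits are polynomial.

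**Remark 4.1.** We comment on the scope of Theorem 4.1.

- *Nonlinear predictors do not help.* Suppose a learner returns a polynomial-size circuit $\hat g(x,z)$. Clipping its output at $\pm n$ increases its error negligibly. Bessel's inequality gives $\|\mathbb E[x\hat g]-\theta^*\|^2\le\mathbb E(\hat g-\mu)^2$. Given the covariance, $\mathbb E[x\hat g]$ can be approximated within $1/n$ by simulation. So the lower bound also holds for $\mathbb E(\hat g-\mu)^2$.

- *The assumption is necessary.* Suppose that $\mathrm{NP}\subseteq\mathrm{P/poly}$, and that the covariance and $d_0$ are given as rationals of polynomial length. Finding a rational sparse pair with $\theta_1\ne0$ and $D(\theta_1,\theta_2)\le(1+1/n)d_0\|\theta_1\|^2$ is an NP search problem. Rounding $(\theta^*,\theta_2^*)$ shows that it has a short solution. By separation, a one-dimensional fit along $\theta_1$ then has error $O_P(1/n)$.

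- *Stronger hardness brings $s_2$ closer to $s$.* Suppose that, for some $\epsilon>0$, 3-SAT with $k$ clauses needs circuits of size $2^{k^\epsilon}$ infinitely often. The proof of Lemma 4.3 turns distinguishers of size $S$ and advantage $1/S$ into a circuit of size polynomial in $S$ and $k$. We may then take $k=\lfloor(\log s)^{2/\epsilon}\rfloor$, so that $s_2=s(\log s)^{O(1)}$. The recent subexponential SAT algorithms discussed in [20] do not contradict this hypothesis.

## 5 Equal Sparsity and Perfect Agreement

Section 4 uses $s_2>s_1$ and a small margin. We now remove both features.

Call a model *exact* if $s_2=s$, $p_2=p$, $\operatorname{Cov}z=I$, and the sparse pairs with $D(\theta_1,\theta_2)=0$ are precisely the multiples of $(\theta^*,\theta^*)$. An exact model is separated at every sufficiently small level. Indeed, $d$ is continuous and positive on the compact set of sparse unit vectors at distance at least $1/n$ from $\mathbb R\theta^*$. Theorem 3.1 therefore applies.

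### 5.1 Constructing exact models

A *selection problem* consists of a target integer $h$ and $s$ nonempty lists of integers $(h_{j,\alpha})_\alpha$, $0\le j<s$. There are at most $p$ items in total, and all integers have polynomial bit length. List $0$ is $\{0\}$, and lists $1,\dots,m$ are indexed by $\{0,1\}^l$. We identify the items with coordinates of $\mathbb R^p$, consistently with Section 4.1.

A *solution* picks one item from each list so that the sum is $h$. The problem is *valid* if it has exactly one solution and the values within each list are distinct.

The next proof uses a modified moment curve, a device familiar from the hardness of degeneracy testing [21, 22].

**Lemma 5.1.** *There is a scheme on selection problems with the following property. If the problem is valid and its solution picks $\sigma$ from lists $1,\dots,m$, then some $\theta^*$ with $\|\theta^*-\theta(\sigma)\|\le n^{-2}$ makes the model exact.*

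*Proof.* Let the integer $H\ge1$ bound $|h|$ and all $|h_{j,\alpha}|$. Put

$$G=sn^3H,\qquad \zeta_j=G(s+1)^j,\qquad t_{j,\alpha}=\zeta_j+h_{j,\alpha},\qquad T=h+\sum_j\zeta_j .$$

Let $\omega_0=1$, let $\omega_j=\lambda$ for $1\le j\le m$, and let $\omega_j=n^{-3}$ for $j>m$. Set $\Omega_j=\omega_j\prod_{j'\ne j}(\zeta_j-\zeta_{j'})$. Define $V$ as the space of vectors that are supported on the items and satisfy

$$\sum_{j,\alpha}\frac{\theta_{(j,\alpha)}}{\Omega_j}\,F(t_{j,\alpha})=0\qquad\text{for }F(t)=1,\ t,\ \dots,\ t^{s-2},\ \ t^s-Tt^{s-1}. \tag{5.1}$$

The orthogonal projection $W$ onto $V$ is rational and computable in polynomial time. Take $z=Wx+(I-W)\xi$. Then $\operatorname{Cov}z=I$, and

$$D(\theta_1,\theta_2)=\|\theta_1-W\theta_2\|^2+\|(I-W)\theta_2\|^2$$

vanishes exactly when $\theta_1=\theta_2\in V$.

Suppose the problem is valid, so that all nodes $t_{j,\alpha}$ are distinct. Let $\theta\in V$ be nonzero and $s$-sparse. By the first $s-1$ equations in (5.1), its support consists of exactly $s$ nodes $t_1,\dots,t_s$. Its rescaled entries $\theta_{(j,\alpha)}/\Omega_j$ are proportional to $c_i=\prod_{i'\ne i}(t_i-t_{i'})^{-1}$. The divided-difference identities

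$$\sum_ic_it_i^{s-1}=1,\qquad \sum_ic_it_i^s=\sum_it_i$$

show that the last equation is equivalent to $\sum_it_i=T$.

If $m_j$ of these nodes come from list $j$, this equality implies

$$G\,\Big|\sum_j(m_j-1)(s+1)^j\Big|\le(s+1)H<G .$$

Uniqueness of expansions in base $s+1$ gives $m_j=1$ for all $j$. The support is therefore the unique solution. Conversely, that solution satisfies $\sum_it_i=T$.

Hence $V\cap\Sigma_s^p$ is a line. Index the nodes of the solution by their lists. The line is spanned by the vector $\theta^*$ whose entry at the chosen item of list $j$ is

$$\omega_j\prod_{j'\ne j}\frac{\zeta_j-\zeta_{j'}}{t_j-t_{j'}}=\omega_j\big(1+O(sH/G)\big)=\omega_j\big(1+O(n^{-3})\big).$$

Thus $\|\theta^*-\theta(\sigma)\|=O(\sqrt s\,n^{-3})\le n^{-2}$. ∎

### 5.2 Lower bounds

For the sharp constant we use a classical cryptographic assumption. Impagliazzo and Naor [23] derive it from the one-wayness of subset sum with the same parameters.

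**Definition 5.1 (Subset sum assumption).** Fix any integer $K\ge3$. Let $M_1,\dots,M_\nu$ be uniform modulo $2^{K\nu}$ and let $\tau$ be uniform in $\{0,1\}^\nu$, all independent. Then polynomial-size circuits have advantage $o(1)$ in distinguishing $(M_1,\dots,M_\nu,\sum_i\tau_iM_i\bmod2^{K\nu})$ from a uniform tuple.

**Theorem 5.1.** *Fix an efficient estimator and $\gamma,\varepsilon\in(0,1)$.*

1) *If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, there are exact models, for infinitely many $s$, along which*
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\ge s^{1-\gamma}/n\big)\to1.$$

2) *Under the subset sum assumption, there are exact models, for all large $s$, along which*
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\ge(1-\varepsilon)\mathcal R\big)\to1.$$

*Proof.* In each part we give distributions that satisfy the hypothesis of Lemma 4.2. Under $\Pi_\sigma$, the associated selection problem will be valid with probability $1-o(1)$, and its solution will pick $\sigma$.

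By averaging, some fixed valid instance then has $\operatorname{hit}(\hat\theta,\sigma)=o_P(m)$ when the response is generated from $\theta(\sigma)$. Replace $\theta(\sigma)$ by the vector $\theta^*$ of Lemma 5.1. The Kullback–Leibler divergence between the two laws of the data is at most $n\|\theta^*-\theta(\sigma)\|^2/2\to0$. So (4.2) gives

$$\|\hat\theta-\theta^*\|^2\ge(1-o_P(1))\,m\lambda^2 \tag{5.2}$$

on an exact model.

1) Put $m=\lfloor s^{1-\gamma}\rfloor$ and $k=\lfloor s^{\gamma/4}\rfloor$. Consider Boolean circuits with $k$ inputs and at most $k^2$ gates. Let $\mathcal Y_k$ contain those with exactly one satisfying input, and $\mathcal N_k$ those with none. By the Valiant–Vazirani theorem [24], separating these sets with polynomial-size circuits would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Define $\Pi_\sigma$ and $\Pi_\circ$ on tuples $(\varphi_{j,i,e})$ as in the proof of Theorem 4.1. They are indistinguishable by the same argument. It remains to convert a tuple into a selection problem.

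For each $(j,i)$, build a NAND circuit with $O(k^2)$ gates that maps $(e,\tau)$ to $\varphi_{j,i,e}(\tau)$. Under $\Pi_\sigma$ it has exactly one accepting input, and that input has selector bit $e=\sigma_{j,i}$. For bits $u,v,g$, the relation $g=\operatorname{NAND}(u,v)$ holds exactly when

$$u+v+2g-g'=2$$

for some bit $g'$, which is then unique. Impose this equation at each gate, and require each output to equal one. The resulting system has exactly one binary solution.

At any binary point, each equation is violated by at most 3. Multiplying the $r$th equation by $10^r$ and adding thus gives one equivalent equation. Form list $j\le m$ from the $2^l$ possible contributions of the $l$ selector bits with index $j$. Every other variable gives a list with two items.

Each variable occurs in some equation, because the solution is unique, and no equation contains two selector bits. So two items of a list contribute differently to some equation. Their contributions to each equation differ by at most 2, so their values are distinct.

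There are $O(mlk^2)=o(s)$ lists. Pad with lists $\{0\}$ to reach $s$ lists, with at most $mq+2s\le p$ items in total. The problem is valid. Since $nm\lambda^2/s^{1-\gamma}\to\infty$, (5.2) proves the claim.

2) Fix a large $K$, and put

$$m'=\Big\lfloor\frac{s-2}{K-1}\Big\rfloor,\qquad m=(K-2)m',\qquad \nu=m'l .$$

Read $\sigma$ as an integer $[\sigma]<2^{(K-2)\nu}$. Under $\Pi_\sigma$, draw $M_1,\dots,M_\nu$ and $\tau$ as in Definition 5.1, and publish the $M_i$ together with

$$h=\Big([\sigma]+\sum_i\tau_iM_i\Big)\bmod2^{K\nu}.$$

Under $\Pi_\circ$, let $h$ be uniform and independent of the $M_i$. These distributions are indistinguishable by assumption, uniformly in $\sigma$.

The selection problem is the integer equation

$$[\tilde\sigma]+\sum_i\tilde\tau_iM_i-2^{K\nu}r=h,\qquad r\in\{0,\dots,\nu\}.$$

It uses list $0$, then $m$ lists for $\tilde\sigma$, then $m'$ lists for groups of $l$ bits of $\tilde\tau$, and one list for $r$. After padding there are $s$ lists and at most $sq+\nu+1\le p$ items.

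The pair $(\sigma,\tau)$ gives a solution, and it is the only one with $\tilde\tau=\tau$. A fixed pair with $\tilde\tau\ne\tau$ satisfies the congruence with probability $2^{-K\nu}$. A second solution therefore exists with probability at most

$$2^{\nu+(K-2)\nu-K\nu}=2^{-\nu}.$$

Two values in one list coincide with probability at most $m'q^22^{-K\nu}=o(1)$. So the problem is valid with probability $1-o(1)$.

Finally, $m/s\to(K-2)/(K-1)$. Choose $K$ and $\beta$ with $\beta(K-2)/(K-1)>1-\varepsilon$, and combine (4.1) with (5.2). ∎

**Remark 5.1.** The proofs of Proposition 2.1 and Theorem 5.1 remain valid for every $\kappa'>1$. The advantage of SCL on exact models also persists in this range if agreement is imposed as a constraint, which is the case $c=\infty$. Indeed, when $n\ge2s$, almost surely the only sparse pairs with $X\theta_1=Z\theta_2$ are the multiples of $(\theta^*,\theta^*)$. SCL then reduces to a one-dimensional likelihood fit, whose squared error is $O_P(1/n)$.

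## 6 Conclusions and Future Work

On separated Gaussian models, a second dataset lowers the attainable error from $2s\log(p/s)/(n\mathcal I)$ to order $1/n$, and the global minimizer of SCL achieves this. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient procedure can guarantee any fixed fraction of the gain. Hence regularity, good conditioning of each dataset and near-perfect agreement do not suffice for a theorem that GPNA, or any other efficient method, improves on one dataset.

The hard covariances are specially constructed, so our results do not conflict with the experiments in [1]. It remains to find conditions on the cross-covariance under which GPNA provably collects the gain. We also do not know whether $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ alone gives the sharp constant when $s_1=s_2$, where our bound loses an arbitrarily small power of $s$.
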